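# Fixed-Depth Neural Networks as Multipliers: Quadratic Cost with Two Hidden Layers and Superlinear Cost at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth network of logarithmic depth multiplies $n$ numbers to arbitrary accuracy with $O(n)$ neurons, whereas one hidden layer needs exponentially many. Rolnick and Tegmark asked what multiplication costs at the depths in between, where no superlinear lower bound has been available. We prove that two hidden layers need $\Omega(n^2/\log^2 n)$ neurons, which is optimal up to the logarithmic factor. For every fixed number $L$ of hidden layers, we prove a lower bound $\Omega(n^{1+c_L})$ with $c_L>0$. The least depth that permits linear size is $(\log\log n)^{1+o(1)}$. The weights are unrestricted. The lower bounds hold for uniform approximation with the logistic, tanh, softplus, SiLU and Mish activations, and for Taylor approximation with arbitrary smooth activations. The proof counts cross-derivatives after multiplying them by derivatives of the network's own neurons.

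## 1 Introduction

The product $p(x)=x_1\cdots x_n$ is the basic example of an interaction among all inputs, and a standard test of the value of depth. Lin, Tegmark and Rolnick [1] show that reproducing its Taylor expansion with one hidden layer takes exponentially many neurons. Rolnick and Tegmark [2] study the number $m_L(n)$ of neurons with which $L$ hidden layers approximate $p$ arbitrarily well. They prove $m_L(n)=O(n^{1-1/L}2^{n^{1/L}})$, conjecture $m_L(n)=2^{\Theta(n^{1/L})}$ (their Conjecture 5.2), and infer that efficient multiplication calls for logarithmic depth. For $L\ge2$, we know of no earlier lower bound beyond the trivial one, $n$.

Phan, Du, Clayton and Sun [3] analyze projected neural additive models (PNAMs), which are sums of arbitrary univariate functions of linear projections. They measure a model only by its number of projections. Cross-derivatives show which interactions are out of reach, Vandermonde systems produce the attainable ones, and dimension counts bound the number of projections. We view deep networks as stacks of PNAMs, and our constructions also use Vandermonde systems.

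**Contributions.** First, we prove that two hidden layers of widths $M_1,M_2$ can multiply only if $M_1\log M_1\log(M_1+M_2)=\Omega(n^2)$ (Theorem 2.1). Second, we prove a superlinear lower bound at every fixed depth (Theorem 2.2). Third, we show how to pass from uniform approximation with diverging weights to an exact formal identity (Theorem A.4), so that both bounds apply to $m_L(n)$ itself.

These lower bounds are the main results. To measure their sharpness, we include constructions assembled from classical devices (Theorem 2.3). The outcome is the following table, in which the lower bounds for fixed $L$ omit logarithmic factors. In particular, the growth is polynomial, unlike that predicted in [2].

| Quantity | Lower bound | Upper bound |
|---|---|---|
| $m_2(n)$ | $n^2$ | $2n^2$ |
| $m_3(n)$ | $n^{5/4}$ | $O(n^{1.91})$ |
| $m_L(n)$ | $n^{1+1/(e(L-1)!)}$ | $32\,n^{1+1/(2^{\lfloor L/2\rfloor}-1)}$ |
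| Depth for $O(n)$ neurons | $(1-o(1))\frac{\ln\ln n}{\ln\ln\ln n}$ | $2\log_2\log_2n+O(1)$ |

**Related work.** Blanchard and Bennouna [4] multiply nonnegative inputs in two layers through logarithms and an exponential, with a size that grows as the error decreases. For ReLU networks, Safran proves an exponential depth hierarchy [5] and superlinear bounds for computing the maximum exactly [6]. The latter result is the closest analogue of ours: it is quadratic for two hidden layers and extends to depth of order $\log\log n$. Those arguments use piecewise linearity.

In algebraic complexity, the constant-depth lower bounds of Limaye, Srinivasan and Tavenas [7] do not address $p$, which is a single gate in their model. Kayal [8] introduces shifted partial derivatives to show that $p$ is not a short sum of powers of low-degree polynomials. Forbes [9] uses them to bound the number of variables in extremal monomials. We borrow both ideas. Our neurons have no degree bound, so we shift by products of the neurons' derivatives instead of by monomials. The bound on extremal monomials then becomes an induction hypothesis over layers. The constructions use the interpolation and power-sum devices found in Shpilka and Wigderson [10].

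## 2 Stacked projected additive models

Throughout, $n\ge2$. A network with hidden widths $M_1,\dots,M_L$ computes

$$
z^{(1)}=T_1x+\beta_1,\qquad z^{(\ell+1)}=T_{\ell+1}\big(\sigma_a(z^{(\ell)}_a)\big)_a+\beta_{\ell+1},\qquad F(x)=z^{(L+1)}\in\mathbb R,
$$

where $a$ runs over the $M_\ell$ neurons of layer $\ell$. The case $L=1$ is a PNAM.

We call $\sigma$ *admissible* if it is real analytic on $\mathbb R$, is not a polynomial, and for all large $\pm z$ has the form

$$
\sigma(z)=\sum_{i=0}^d z^i\,\phi_i^\pm(e^{-|z|}),\tag{1}
$$

where each $\phi_i^\pm$ is meromorphic at $0$. The logistic, tanh, softplus, SiLU, Mish and exponential functions are admissible.

Following [2], we say that the widths $M_1,\dots,M_L$ *multiply $n$ numbers* in either of two senses.

- **Taylor sense.** Some weights and some smooth activations $\sigma_a$, which may differ between neurons, give $F(x)=p(x)+O(|x|^{n+1})$ at the origin.
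- **Uniform sense.** All neurons use one fixed admissible $\sigma$, and for every $\varepsilon>0$ some weights give $|F-p|<\varepsilon$ on $(-1,1)^n$.

By homogeneity, the size of the cube is immaterial. We let $m_L(n)$ be the least total number of neurons, in at most $L$ hidden layers, that multiplies in the uniform sense with the given $\sigma$.

In both senses $M_1\ge n$. Otherwise each network is constant along some unit vector, and this property passes to Taylor polynomials and, by compactness, to uniform limits. The polynomial $p$ has no such direction.

*Remark 1 (Role of the tails).* Analyticity alone would not give a superlinear bound in the uniform sense. Let $s:\mathbb R\to[0,1]$ be continuous and equal to $\mathbf 1_{z<0}$ for $|z|\ge\delta$. Choose $c_j$ with $\sum_{j=0}^nc_je^{jk}=(-1)^k$ for $k=0,\dots,n$. Then

$$
\sum_{j=0}^nc_j\exp\Big(\sum_i\log\max(|x_i|,\delta)+j\sum_is(x_i)\Big)
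$$

is within $O_n(\delta)$ of $p$. Maiorov and Pinkus [11] construct an analytic activation for which three neurons approximate any continuous function on an interval. With that activation, $9n+3$ neurons suffice.

### 2.1 Lower bounds

The appendix attaches to any widths that multiply, in either sense, nondecreasing integer-valued functions $\tau_0,\dots,\tau_L$. Informally, $\tau_\ell(j)$ is the largest number of variables in the leading monomial of an expression of weight $j$ in the derivatives of the first $\ell$ layers. They satisfy

$$
\tau_0\equiv0,\qquad \tau_L(1)\ge n-1.\tag{2}
$$

Put $B_\ell=11\max(n,M_1,\dots,M_\ell)$ and $\Lambda_\ell=\lceil\log_2B_\ell\rceil$. Theorem A.3 states that, for positive integers $j,j',t$ with $j',t\le n$,

$$
16\,\Lambda_\ell\, j\left(\frac{2B_{\ell-1}}{j'}\right)^{\ell-1}<t
\quad\Longrightarrow\quad
\tau_\ell(j)\le\tau_{\ell-1}(j')+t-1.\tag{3}
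$$

Both lower bounds follow from (2) and (3).

**Theorem 2.1 (Two hidden layers).** *There is an absolute constant $c>0$ such that, if the widths $M_1,M_2$ multiply $n$ numbers in either sense, then*

$$
M_1\,\log M_1\,\log(M_1+M_2)\ge c\,n^2 .
$$

*Proof.* Let $t=\lceil(n-1)/2\rceil$ and $j'=\lfloor t/(17\Lambda_1)\rfloor$. If $j'=0$, then $\log M_1=\Omega(n)$, and the claim follows from $M_1\ge n$.

Otherwise $j'\ge t/(34\Lambda_1)$, and (3) with $\ell=1$ gives $\tau_1(j')\le t-1$. If $32\Lambda_2B_1/j'<t$, then (3) with $\ell=2$ and $j=1$ gives $\tau_2(1)\le2t-2<n-1$, contrary to (2). Hence $t^2\le1088\,B_1\Lambda_1\Lambda_2$, which proves the claim. ∎

For general depth, define $\kappa_1=1$ and $\kappa_\ell=1+(\ell-1)\kappa_{\ell-1}$. The sequence begins $1,2,5,16,65$, and $\kappa_\ell=(\ell-1)!\sum_{i<\ell}1/i!\le e(\ell-1)!$.

**Theorem 2.2 (Arbitrary depth).** *Let $L\ge2$. If at most $L$ hidden layers of width at most $M$ multiply $n$ numbers in either sense, then*

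$$
M\ge\frac1{22}\left(\frac{n}{900\,L\log_2n}\right)^{1+1/(\kappa_L-1)} .
$$

*Proof.* We may assume $n\le M\le n^2$. The appendix allows empty layers, so we may also assume that there are exactly $L$ layers. Put

$$
B=11M,\qquad\Lambda=\lceil\log_2B\rceil\le7\log_2n,\qquad t=\Big\lceil\frac{n-1}L\Big\rceil\ge\frac n{2L},\qquad\rho=\frac t{128\Lambda B}<1 .
$$

Suppose that $2B\rho^{\kappa_L}\ge1$. Set $j_0=1$ and $j_\ell=\lceil2B\rho^{\kappa_\ell}\rceil$. For $1\le\ell\le L$ we then have $2B\rho^{\kappa_\ell}\le j_\ell\le4B\rho^{\kappa_\ell}\le n$. The recurrence for $\kappa_\ell$ gives

$$
16\Lambda j_\ell\,(2B/j_{\ell-1})^{\ell-1}\le64\Lambda B\rho=t/2 .
$$

Applying (3) once per layer yields $\tau_L(1)\le\tau_L(j_L)\le L(t-1)<n-1$, contrary to (2).

Therefore $2B\rho^{\kappa_L}<1$, that is, $(2B)^{\kappa_L-1}>(t/(64\Lambda))^{\kappa_L}$. Substituting the bounds on $t$ and $\Lambda$ finishes the proof. ∎

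*Remark 2 (Learned activations).* In the Taylor sense, both theorems bound the number of smooth univariate functions, however complicated each one is. They therefore apply to exact representations of $p$ near the origin by stacked PNAMs, and by Kolmogorov–Arnold networks with smooth edge functions when edges are counted.

### 2.2 Constructions and sharpness

**Theorem 2.3 (Constructions).** *Let $\sigma$ be admissible.*

1. *For $1\le g\le n$, the widths $M_1=ng$ and $M_2=n\big((g+1)^{\lceil n/g\rceil}-1\big)$ multiply $n$ numbers in both senses. In particular, $m_2(n)\le2n^2$.*
2. *$m_3(n)=O(n^{1.91})$.*
3. *$m_{2h}(n)\le32\,n^{1+1/(2^h-1)}$ for every $h\ge1$.*

The proof is in Appendix A.4.

**Corollary 2.4 (Cost of multiplication).** *Let $\sigma$ be admissible and let $n$ be large. There are constants $c,C>0$ such that:*

1. *$c\,n^2/\log^2n\le m_2(n)\le2n^2$.*
2. *For $n\le M_1\le n^2/\log^3n$, the least second width that multiplies satisfies*
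$$
\frac{c\,n^2}{M_1\log n}\le\log M_2\le\frac{C\,n^2\log n}{M_1}.
$$
3. *Depth $2\lceil\log_2(1+\log_2n)\rceil$ permits $64n$ neurons. Size $n(\log n)^{O(1)}$ requires depth at least $(1-o(1))\ln\ln n/\ln\ln\ln n$.*

*Proof.* Parts 1 and 2 combine Theorem 2.1 with Theorem 2.3(1), taking $g=n$ and $g=\lfloor M_1/n\rfloor$, respectively. In part 2, Theorem 2.1 forces $\log(M_1+M_2)=\Omega(\log^2n)$, so $M_2\ge M_1$.

The first claim of part 3 is Theorem 2.3(3). If $L\le(1-\delta)\ln\ln n/\ln\ln\ln n$, then $\kappa_L\le eL^L\le e(\ln n)^{1-\delta}$. Theorem 2.2 then requires $n\exp(\Omega((\ln n)^\delta))$ neurons. ∎

## 3 Limitations

**Remaining gaps.** For two hidden layers, the exponent is determined but a factor $\log^2n$ remains. For $L\ge3$, we do not determine the exponent. The depth needed for linear size is known only up to a factor of order $\log\log\log n$.

**Activations and accuracy.** GELU, arctangent and sine do not satisfy (1), so our lower bounds cover them only in the Taylor sense. As in [2], the uniform results concern the limit $\varepsilon\to0$. They show that a smaller network has an error bounded away from zero over all weights, but they do not estimate that error. The constructions use diverging weights and say nothing about training.

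## 4 Conclusion

Multiplying $n$ numbers with two hidden layers takes $n^{2-o(1)}$ neurons. A third layer saves a polynomial factor, no fixed depth reaches linear size, and depth close to $\log\log n$ is both necessary and sufficient for it. The main open question is whether the factorial growth of $\kappa_L$ can be reduced to exponential growth, as in the constructions.

## A Appendix

### A.1 Formal multipliers

We first describe an algebraic object that covers both senses of multiplication. For the Taylor sense, all groups below are trivial, so that $R=\mathbb R[[x]]$ and $K=\mathbb R$.

Let $\mathfrak M$ be a totally ordered abelian group, written multiplicatively. We call its elements *scales*. For a ring $A$, the Hahn ring $A((\mathfrak M))$ consists of the formal sums $\sum h_{\mathfrak m}\mathfrak m$, with $h_{\mathfrak m}\in A$, whose support contains no infinite increasing sequence. A series is *small* if all scales in its support are less than $1$.

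Given ordered groups $\mathfrak M_0\subseteq\dots\subseteq\mathfrak M_L$, put

$$
R_\ell=\mathbb R[[x_1,\dots,x_n]]((\mathfrak M_\ell)),\qquad R=R_L,\qquad K=\mathbb R((\mathfrak M_0)).
$$

Then $K$ is a field. For $0\ne f\in R$, let $\mathfrak m(f)$ be the largest scale of $f$. Let $\alpha(f)\in\mathbb N^n$ be the least exponent, in graded lexicographic order, that occurs in the coefficient of $\mathfrak m(f)$. We have $\mathfrak m(ff')=\mathfrak m(f)\mathfrak m(f')$ and $\alpha(ff')=\alpha(f)+\alpha(f')$.

A *formal multiplier* with widths $M_1,\dots,M_L\ge0$ consists of such groups and the following data:

- $K$-linear derivations $\partial_1,\dots,\partial_n$ of $R$ that extend the partial derivatives on $\mathbb R[[x]]$;
- elements $g_a,y_{a,0},y_{a,1},\ldots\in R_\ell$ for each neuron $a$ of layer $\ell$;
- an element $\Phi\in R$.

They must satisfy four conditions.

- **(F1)** Each $g_a$ is a $K$-affine combination of the $x_i$ and the $y_{b,0}$ of earlier layers, and $\Phi$ is a $K$-affine combination of the $x_i$ and all $y_{b,0}$. Moreover, $\partial_iy_{a,r}=y_{a,r+1}\,\partial_ig_a$.
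- **(F2)** Each $\partial_i$ maps small series to small series.
- **(F3)** For $\ell\ge1$ and $\mathfrak m\in\mathfrak M_\ell$, there is $E\in R$ with $\mathfrak m(E)=\mathfrak m$, $\alpha(E)=0$ and $\partial_iE=E\,\partial_iG$ for all $i$. Here $G$ is an integer combination of the $g_a$ of layers $1,\dots,\ell$.
- **(F4)** $\mathfrak m(\Phi)=1$ and $\alpha(\Phi)=(1,\dots,1)$.

**Example (Taylor sense).** Take trivial groups, and let $g_a$, $y_{a,r}$ and $\Phi$ be the Taylor series at $0$ of $z_a$, $\sigma_a^{(r)}(z_a)$ and $F$. Then (F1) is the chain rule, (F2) and (F3) are trivial, and (F4) follows from $F=p+O(|x|^{n+1})$.

For $I\subseteq\{1,\dots,n\}$, let $\partial^I$ be the composition of the $\partial_i$ with $i\in I$, in increasing order. If $\mathfrak m(f)=1$, then $f$ is a power series plus a small series. By (F2),

$$
\mathfrak m(f)=1,\ \ I\subseteq\operatorname{supp}\alpha(f)\quad\Longrightarrow\quad\mathfrak m(\partial^If)=1,\ \ \alpha(\partial^If)=\alpha(f)-\mathbf 1_I.\tag{A.1}
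$$

Define the *type* of $f\neq0$ to be the pair $(\mathfrak m(f)\mathfrak M_0,\alpha(f))$.

**Lemma A.1 (Dimension by types).** *Elements of distinct types are linearly independent over $K$. Every finite-dimensional $K$-subspace $W\subseteq R$ has a basis whose elements have distinct types.*

*Proof.* Multiplication by a nonzero element of $K$ preserves the type. Leading terms of distinct types cannot cancel, which proves independence. In particular, the set $S$ of types occurring in $W$ is finite.

For each $(\mathfrak m\mathfrak M_0,\alpha)\in S$, fix a representative $\mathfrak m$ and consider the $K$-linear map

$$
\sum_{\mathfrak n}h_{\mathfrak n}\mathfrak n\ \longmapsto\ \sum_{\mathfrak n\in\mathfrak M_0}\big([x^\alpha]h_{\mathfrak m\mathfrak n}\big)\,\mathfrak n\ \in K .
$$

It is nonzero on every element of that type. Together these maps embed $W$ in $K^S$. Hence $\dim W\le|S|$, and one element of each type gives a basis. ∎

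### A.2 Counting cross-derivatives

Fix a formal multiplier. For $r\ge1$, assign weight $r$ to the symbol $y_{a,r}$. Let $W_\ell(j)$ be the $K$-span of all products of such symbols from layers $1,\dots,\ell$ whose total weight *within each layer* is at most $j$. The empty product is included, so $W_0(j)=W_\ell(0)=K$. Define

$$
\tau_\ell(j)=\max\{|\operatorname{supp}\alpha(f)|:0\ne f\in W_\ell(j)\}.
$$

By (F1) and induction on the layer, $\partial_ig_a\in W_{\ell-1}(1)$ for every neuron $a$ of layers $1,\dots,\ell$. It follows that

$$
\partial_iW_\ell(j)\subseteq W_\ell(j+1).
$$

We also have $W_\ell(j)W_\ell(j')\subseteq W_\ell(j+j')$. Finally, $\partial_n\Phi\in W_L(1)$, so (F4) and (A.1) prove (2).

Let $C_\ell(j)$ be the number of products of symbols from layer $\ell$ alone with weight at most $j$. Such a product is specified by a multiset of at most $j$ neurons and a sequence of positive integers with sum at most $j$. Since $4e<11$,

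$$
C_\ell(j)\le2^j\binom{M_\ell+j}{j}\le\Big(\frac{B_\ell}j\Big)^j\qquad(1\le j\le n).\tag{A.2}
$$

The next lemma is the central step. It shows that a leading monomial with many variables in layer $\ell$ forces the spaces of the earlier layers to grow quickly.

**Lemma A.2 (Forced growth).** *Let $j,k,t\ge1$ and $v\ge0$, and suppose that $\tau_\ell(j)\ge\tau_{\ell-1}(v)+t$. Then*

$$
\binom tk\dim W_{\ell-1}(v)\le C_\ell(j)\binom{j+k}k\dim W_{\ell-1}(v+j+k).
$$

*Proof.* Choose $f\in W_\ell(j)$ such that $\alpha=\alpha(f)$ has support $J$ of size $\tau_\ell(j)$. Since $f\in R_\ell$, we can apply (F3) to $\mathfrak m(f)^{-1}$. The resulting $E$ satisfies $\mathfrak m(Ef)=1$, $\alpha(Ef)=\alpha$ and $\partial_iE\in E\,W_{\ell-1}(1)$. We estimate in two ways the dimension of

$$
V=\operatorname{span}_K\{w\,\partial^I(Ef):w\in W_{\ell-1}(v),\ I\subseteq J,\ |I|=k\}.
$$

**Step 1: Lower bound.** Let $w$ run through a basis of $W_{\ell-1}(v)$ with distinct types. For each $w$, the set $J\setminus\operatorname{supp}\alpha(w)$ has at least $t$ elements. Let $I$ run through its $k$-element subsets. By (A.1), the type of $w\,\partial^I(Ef)$ is

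$$
\big(\mathfrak m(w)\mathfrak M_0,\ \alpha+\alpha(w)-\mathbf 1_I\big).
$$

The vector $\alpha(w)$ is nonnegative and vanishes on $I$, so $I$ is exactly the set of negative coordinates of $\alpha(w)-\mathbf 1_I$. The displayed type therefore determines $I$, and then $w$. Lemma A.1 gives $\dim V\ge\binom tk\dim W_{\ell-1}(v)$.

**Step 2: Upper bound.** The element $Ef$ is a sum of terms $E\mu w'$, where $\mu$ is a product of layer-$\ell$ symbols of weight at most $j$, and $w'\in W_{\ell-1}(j)$.

Differentiating a term in $E\mu W_{\ell-1}(s)$ gives a sum of terms in spaces $E\mu'W_{\ell-1}(s+1)$. Here $\mu'$ is either $\mu$, or $\mu$ with one factor $y_{a,r}$ replaced by $y_{a,r+1}$. In particular, the number of layer-$\ell$ factors stays at most $j$.

After $k$ derivatives, each $\mu$ has thus produced at most $\binom{j+k}k$ products $\mu'$, from a list that does not depend on $I$. Hence $V$ lies in a sum of at most $C_\ell(j)\binom{j+k}k$ spaces of the form $E\mu'W_{\ell-1}(v+j+k)$. ∎

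**Theorem A.3 (Induction over layers).** *Every formal multiplier satisfies (3).*

*Proof.* Put $k=\Lambda_\ell j$ and $\gamma=(2B_{\ell-1}/j')^{\ell-1}\ge1$. The hypothesis reads $16k\gamma<t\le n$. It implies $j\le k<t$ and $\gamma\le B_\ell$, so that $\gamma^j\le B_\ell^j\le2^k$.

If $\ell=1$, set $q=1$. If $\ell\ge2$, then $\gamma\ge n/j'$, so $j+k\le2k<j'$, and we set $q=\lfloor j'/(j+k)\rfloor$. Let $u=q(j+k)$. For $\ell\ge2$ we have $j'/2\le u\le j'$, and (A.2) gives

$$
\dim W_{\ell-1}(u)\le(B_{\ell-1}/u)^{u(\ell-1)}\le\gamma^u .
$$

The bound $\dim W_{\ell-1}(u)\le\gamma^u$ is trivial for $\ell=1$. In both cases, $\tau_{\ell-1}(v)\le\tau_{\ell-1}(j')$ for all $v\le u$.

Suppose that $\tau_\ell(j)\ge\tau_{\ell-1}(j')+t$. Apply Lemma A.2 with $v=0,\ j+k,\ \dots,\ (q-1)(j+k)$. Multiplying the inequalities and taking $q$-th roots gives

$$
\Big(\frac tk\Big)^k\le\binom tk\le B_\ell^j\cdot2^{j+k}\cdot\gamma^{j+k}\le2^k\cdot4^k\cdot2^k\gamma^k=(16\gamma)^k .
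$$

This contradicts $16k\gamma<t$. ∎

### A.3 Extension to uniform approximation

Uniform convergence need not imply convergence of derivatives at the origin. We therefore evaluate the network at one generic point, with possibly infinite weights, and move only the coefficients of the resulting expansion to the origin.

Let $\mathbb R_{\mathrm{an,exp}}$ be the ordered real field with the exponential and all restricted analytic functions. We use the following published facts about the field $\mathbb S$ of surreal numbers of countable length and its group $\mathfrak N$ of scales.

- **(S1)** $\mathbb S$ consists of the series in $\mathbb R((\mathfrak N))$ with countable support, ordered by the sign of the leading coefficient [12].
- **(S2)** $\mathbb S$ is an elementary extension of $\mathbb R_{\mathrm{an,exp}}$: it satisfies the same first-order statements with real parameters. In it, a convergent power series is evaluated at a small element by formal summation [12].
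- **(S3)** The exponential maps the series supported on scales greater than $1$, including the zero series, onto $\mathfrak N$ [13, Chapter 10].

A family of Hahn series is *summable* if each scale occurs in finitely many members and the union of the supports has no infinite increasing sequence. We also use Neumann's lemma [14]. It states that the product of two sets without infinite increasing sequences is again such a set, with finitely many factorizations of each element, and that the powers of a small series are summable. The rule for differentiating scales in Step 3 is the usual one for transseries [15].

**Theorem A.4 (From limits to formal multipliers).** *If the widths $M_1,\dots,M_L$ multiply $n$ numbers in the uniform sense, then there is a formal multiplier with these widths.*

*Proof.* By analyticity and (1), $\sigma$ is definable in $\mathbb R_{\mathrm{an,exp}}$. Uniform multiplication with fixed widths is thus a first-order statement, and it holds in $\mathbb S$. Taking a small $\varepsilon>0$ in $\mathbb S$, we obtain weights and biases in $\mathbb S$ such that

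$$
F(\xi)-p(\xi)\ \text{ is small for every real }\xi\in(-1,1)^n.\tag{A.3}
$$

**Step 1: A generic point.** Choose a countable subgroup $\mathfrak M_0\subseteq\mathfrak N$ and a countable field $\mathbb F\subseteq\mathbb R$ such that:

- all weights and biases lie in $\mathbb F((\mathfrak M_0))$;
- $\log\mathfrak m\in\mathbb F((\mathfrak M_0))$ for every $\mathfrak m\in\mathfrak M_0$;
- $\mathbb F$ contains the Laurent coefficients of the $\phi_i^\pm$ in (1).

They exist by (S1), through countably many rounds of adjoining scales and coefficients.

Let $\mathcal E$ be the smallest ring of functions on $\mathbb R^n$ that contains $\mathbb F[x]$ and is closed under $h\mapsto e^h$ and $h\mapsto\sigma^{(r)}(h)$ for all $r\ge0$. It is countable, and its members are real analytic on all of $\mathbb R^n$. Hence there is $\xi\in(-1,1)^n$ at which no nonzero member vanishes.

Let $A=\{h(\xi):h\in\mathcal E\}$. Sending $h(\xi)$ to the Taylor series of $h$ at the origin defines an injective ring homomorphism

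$$
\iota:A\to\mathbb R[[x]].
$$

It fixes $\mathbb F$ and sends $\xi_i$ to $x_i$. We apply $\iota$ to Hahn series coefficientwise. It then preserves supports, products and sums of summable families.

**Step 2: Expansion of the neurons.** Let $z_a\in\mathbb S$ be the preactivation of neuron $a$ at the input $\xi$. We construct countable groups $\mathfrak M_\ell$ such that, for $a$ in layer $\ell$,

$$
z_a\in A((\mathfrak M_{\ell-1})),\qquad e^{\pm z_a},\ \sigma^{(r)}(z_a)\in A((\mathfrak M_\ell)).
$$

The first inclusion follows from the previous layer, or from $\xi_i\in A$ when $\ell=1$. Split $z_a=z_a^\infty+c_a+\eta_a$ into its parts at scales greater than, equal to and less than $1$. By (S3), $\mathfrak e_a=\exp z_a^\infty$ is a scale. Let $\mathfrak M_\ell$ be generated by $\mathfrak M_{\ell-1}$ and the $\mathfrak e_a$ of layer $\ell$. Then

$$
e^{\pm z_a}=\mathfrak e_a^{\pm1}\,e^{\pm c_a}\sum_{s\ge0}\frac{(\pm\eta_a)^s}{s!}.\tag{A.4}
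$$

If $z_a^\infty=0$, then (S2) gives

$$
\sigma^{(r)}(z_a)=\sum_{s\ge0}\sigma^{(r+s)}(c_a)\,\frac{\eta_a^s}{s!}.\tag{A.5}
$$

Otherwise $z_a$ is infinite and $e^{-|z_a|}$ is small. Differentiating (1) termwise $r$ times and using (S2) gives

$$
\sigma^{(r)}(z_a)=\sum_{i=0}^dz_a^i\sum_{s\ge-s_0}c_{r,i,s}\,e^{-s|z_a|},\qquad c_{r,i,s}\in\mathbb F.\tag{A.6}
$$

All three expansions lie in $A((\mathfrak M_\ell))$, as required. The construction also gives $\log\mathfrak m\in A((\mathfrak M_{\ell-1}))$ for every $\mathfrak m\in\mathfrak M_\ell$.

**Step 3: The derivations.** On $R_0$, let $\partial_i$ act coefficientwise. Given $\partial_i$ on $R_{\ell-1}$, put $\lambda_i(\mathfrak m)=\partial_i\,\iota(\log\mathfrak m)$ for $\mathfrak m\in\mathfrak M_\ell$, and define on $R_\ell$

$$
\partial_i\sum h_{\mathfrak m}\mathfrak m=\sum\big(\partial_ih_{\mathfrak m}+h_{\mathfrak m}\lambda_i(\mathfrak m)\big)\,\mathfrak m.\tag{A.7}
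$$

The map $\lambda_i$ takes products to sums, vanishes on $\mathfrak M_0$, and agrees with its earlier definition on $\mathfrak M_{\ell-1}$. Each $\lambda_i(\mathfrak m)$ is therefore an integer combination of the finitely many $\lambda_i(\mathfrak e_a)$. All these series are supported in one set without infinite increasing sequences.

By Neumann's lemma, (A.7) is well defined and commutes with sums of summable families. The Leibniz rule holds for single terms, and hence for all series. This derivation extends the previous one. It annihilates $K$, so it is $K$-linear.

**Step 4: Smallness.** We claim that every scale of $\lambda_i(\mathfrak m)$ is less than $\max(\mathfrak m,\mathfrak m^{-1})$. This is vacuous on $\mathfrak M_0$.

Assume it on $\mathfrak M_{\ell-1}$, and take $1\ne\mathfrak m\in\mathfrak M_\ell$. Let $\mathfrak n$ be the largest scale of $\log\mathfrak m$. By (S3), every scale $\mathfrak n'$ of $\log\mathfrak m$ satisfies $1<\mathfrak n'\le\mathfrak n$. The induction hypothesis and (A.7) show that every scale of $\lambda_i(\mathfrak m)$ is at most $\mathfrak n^2$. On the other hand,

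$$
\max(\mathfrak m,\mathfrak m^{-1})=e^{|\log\mathfrak m|}>|\log\mathfrak m|^3>\mathfrak n^2 .
$$

This proves the claim. For $\mathfrak m<1$, it shows that $\lambda_i(\mathfrak m)\mathfrak m$ is small, so (F2) follows from (A.7).

**Step 5: The remaining conditions.** Put $g_a=\iota(z_a)$, $y_{a,r}=\iota(\sigma^{(r)}(z_a))$, $E_a=\iota(e^{z_a})$ and $\Phi=\iota(F(\xi))$. The affine relations in (F1) hold because $\iota$ fixes the weights and biases.

For $c\in A$, the ordinary chain rule gives

$$
\partial_i\iota(e^c)=\iota(e^c)\,\partial_i\iota(c),\qquad\partial_i\iota(\sigma^{(r)}(c))=\iota(\sigma^{(r+1)}(c))\,\partial_i\iota(c).
$$

Also, $\partial_i\mathfrak e_a=\mathfrak e_a\,\partial_i\iota(z_a^\infty)$ by (A.7). Applying $\iota$ to (A.4) and differentiating termwise thus gives $\partial_iE_a=E_a\,\partial_ig_a$. Doing the same with (A.5) or (A.6) gives $\partial_iy_{a,r}=y_{a,r+1}\,\partial_ig_a$. This proves (F1).

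For (F3), write $\mathfrak m=\mathfrak m_0\prod\mathfrak e_a^{k_a}$, with $\mathfrak m_0\in\mathfrak M_0$, $k_a\in\mathbb Z$ and $a$ in layers $1,\dots,\ell$. Take $E=\mathfrak m_0\prod E_a^{k_a}$ and $G=\sum k_ag_a$. By (A.4), the largest scale of $E$ is $\mathfrak m$. Its coefficient $\iota(\exp\sum k_ac_a)$ is invertible in $\mathbb R[[x]]$, so $\alpha(E)=0$.

Finally, (A.3) shows that $\Phi-x_1\cdots x_n$ is small, which gives (F4). ∎

### A.4 Reproducing the product

An analytic nonpolynomial $\sigma$ has a point $\beta$ at which no derivative vanishes. The matrix $(i^r)_{1\le i,r\le k}$ is invertible by the Vandermonde determinant. As in [2, 3], every $\varphi$ that is smooth near $0$ can therefore be written as

$$
\varphi(z)=\zeta_0+\sum_{i=1}^k\zeta_i\,\sigma(\beta+iz)+O(|z|^{k+1}),\tag{A.8}
$$

where the same $k$ neurons serve all $\varphi$.

*Proof of Theorem 2.3.*

**Part 1.** Split the inputs into $\lceil n/g\rceil$ groups of size at most $g$. Consider a group $S$ of size $k$. By (A.8), $k$ neurons per variable provide all the functions

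$$
\psi_{S,s}(x)=\sum_{i\in S}\log(1+sx_i)+O(|x|^{k+1}),\qquad s=0,\dots,k,
$$

with $\psi_{S,0}=0$. The $k$-th finite difference in $s$ extracts the top coefficient of $\prod_{i\in S}(1+sx_i)$:

$$
\frac1{k!}\sum_{s=0}^k(-1)^{k-s}\binom ks e^{\psi_{S,s}(x)}=\prod_{i\in S}x_i+O(|x|^{k+1}).\tag{A.9}
$$

Multiplying these identities over all groups expresses $p+O(|x|^{n+1})$ as an affine combination of at most $(g+1)^{\lceil n/g\rceil}-1$ exponentials. Each exponent is an affine function of the first layer and vanishes at the origin. By (A.8), each exponential can be replaced by $n$ neurons with error $O(|x|^{n+1})$. This proves the Taylor statement. The uniform statement follows from $\delta^{-n}F(\delta x)\to p(x)$ as $\delta\to0$.

**Part 2.** We first show that boundedly many neurons approximate the exponential. Write the right tail in (1) as $\sum_sP_s(z)e^{-sz}$, with $\deg P_s\le d$. The unit-step difference $\Delta^{d+1}$ removes the term $s=0$ and keeps every other nonzero term nonzero. Some term survives, because $\sigma$ is analytic and not a polynomial. If $Q(z)e^{-sz}$ is the surviving term with least $s$, then

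$$
\frac{\Delta^{d+1}\sigma(z+b)}{Q(b)e^{-sb}}\to e^{-sz}\qquad(b\to\infty)
$$

uniformly on compact sets, and $s\ne0$.

Let $u_i=e^{\delta x_i}$ and $q=\lceil\sqrt{n+1}\,\rceil$. The first layer approximates $u_i^a$ and $u_i^{qb}$, for $0\le a,b<q$, with $O(nq)$ neurons.

The power sums $\sum_iu_i^{a+qb}$ are the entries of a product of a $q\times n$ and an $n\times q$ matrix. Strassen's algorithm [16] expresses them linearly through $O(q^{1+\log_27})=O(n^{1.91})$ products of two linear forms. Each product is a difference of two squares. By (A.8) and rescaling, it costs four neurons in the second layer.

The power sums $\pi_1,\dots,\pi_n$ of $v_i=(u_i-1)/\delta$ are affine combinations of these entries. As in (A.9),

$$
\prod_iv_i=\lim_{\eta\to0}\frac{\eta^{-n}}{n!}\sum_{s=0}^n(-1)^{n-s}\binom ns\exp\Big(-\sum_{r=1}^n\frac{(-s\eta)^r\pi_r}r\Big),
$$

uniformly on the cube. This costs $O(n)$ neurons in the third layer, and $\prod_iv_i\to p$ as $\delta\to0$. To reach a given error, choose $\delta$, then $\eta$, and then the accuracies of layers three, two and one.

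**Part 3.** Put $g=\lceil n^{1/(2^h-1)}\rceil$ and $g_i=2g^{2^{i-1}}$. Stage $i$ receives $n_i=\lceil n/(g_1\cdots g_{i-1})\rceil$ numbers and multiplies them in groups of size at most $g_i$, using Part 1. We stop when one number remains. This takes at most $h$ stages, since $g_1\cdots g_h\ge n$.

A group of size $k$ costs $2k^2$ neurons. While $n_i\ge2$, stage $i$ therefore costs at most

$$
2n_ig_i\le\frac{4n\,g_i}{g_1\cdots g_{i-1}}=2^{4-i}ng .
$$

The total is at most $16ng\le32\,n^{1+1/(2^h-1)}$. Each stage can be made arbitrarily accurate for inputs in $[-2,2]$, and its affine output merges into the next layer. The composition has at most $2h$ hidden layers and approximates $p$ arbitrarily well. ∎
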